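# COUNTING EVERY GRAPH SUBSTRUCTURE WITH GRAPH NEURAL NETWORKS: THE EXACT MOMENT ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A message-passing Graph Neural Network (GNN) can be run on independent random node inputs and then averaged, so that its features are statistical moments. Kanatsoulis and Ribeiro used such features to count cycles with up to 7 nodes. They reached 8-cycles and 4-cliques only with an input that depends on the graph. We show that independent inputs suffice for every pattern, and we determine the least moment order that counts it, for every nondegenerate input law with finite moments. For the best laws, this order is the largest sum of the cyclomatic number and the feedback vertex number over the blocks of the pattern's homomorphic images. A $k$-clique needs order exactly $\binom k2-1$. A $k$-cycle needs order $k-1$, $k-2$ or $k-3$, according to an explicit arithmetic rule. At the threshold, one network is exact on graphs of all sizes. Below it, two graphs with different counts receive the same output from every network, whatever its depth and width. Finally, one scalar input per node counts every connected pattern, and it counts 8-cycles and 4-cliques at the optimal order five.

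## 1 INTRODUCTION

Counts of cycles and cliques are a standard measure of what a graph representation retains. Message-passing GNNs with constant inputs are bounded by the Weisfeiler-Leman test (Xu et al., 2019; Morris et al., 2019) and cannot count triangles (Chen et al., 2020). Random node inputs make them universal on graphs of bounded size (Abboud et al., 2021), but the network then depends on the size bound.

Kanatsoulis & Ribeiro (2024) proposed a way to obtain exact counts on graphs of all sizes. They propagate independent and identically distributed (i.i.d.) inputs, apply power activations, and take expectations. Their constructions use second moments for cycles with 3 to 5 nodes, third moments for 6-cycles, and fourth moments for 7-cycles. For 8-cycles and 4-cliques they switch to an input whose third moments list the triangles of the graph. This leaves open both the reach and the price of i.i.d. inputs.

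**Problem Definition 1.1** *Given a pattern $H$ and an input law, what is the least moment order at which one GNN with i.i.d. inputs counts the copies of $H$ in every graph?*

We solve Problem 1.1 for all patterns and all nondegenerate laws with finite moments. Message passing evaluates trees, and an expectation glues vertices of a tree together. The order needed for a graph is the cost of the cheapest gluing that produces each of its blocks. Our results are the following.

(C1) We give a formula for the least order of every pattern, at the graph level and at the node level. The lower bound allows any number of stacked moment modules, with arbitrary deterministic message-passing layers between them.

(C2) We evaluate the formula for all cycles, cliques and induced subgraph counts.

(C3) We count every connected pattern with the scalar i.i.d. input of the original architecture. For 8-cycles and 4-cliques, fifth moments suffice and fourth moments do not.

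(C4) We show that the orders form a strict hierarchy, which first escapes the 2-dimensional folklore Weisfeiler-Leman test (2-FWL) at order five.

**Related work:** To our knowledge, the strongest cycle-counting guarantee stated for these networks with i.i.d. inputs still ends at length 7 (Kanatsoulis et al., 2025). Peltonen et al. (2026) reach length 5 with random signs. Nerem et al. (2026) study the number of random colors and trials in Lipschitz networks. Outside graph learning, Kane et al. (2012) give an unbiased sketch for any pattern with $e$ edges. It multiplies global sums and has degree $2e$ in the vertex variables. We know of no earlier lower bound on the moment order for subgraph counting. Appendix A credits the tools that we use.

## 2 MESSAGE-PASSING GNNS WITH MOMENT MODULES

All graphs are finite and simple. Let $G$ have $N$ nodes and adjacency matrix $S$. A *network* keeps a matrix $U$ of deterministic node features, initially $U=\mathbf 1$. It appends columns to $U$ in finitely many steps of two kinds.

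A **moment module** draws a fresh matrix $X\in\mathbb R^{N\times D}$ with i.i.d. entries. We call its $D$ columns *channels*. Starting from $Z^{(0)}=[U,X]$, the module computes

$$Z^{(l+1)}=\sigma_l\Big(\sum_{k=0}^{K}S^kZ^{(l)}W_{l,k}+\mathbf 1\mathbf 1^TZ^{(l)}W_l'+\mathbf 1b_l^T\Big),\qquad l=0,\dots,L-1,\tag{1}$$

where each $\sigma_l$ is an entrywise positive integer power. It appends $\mathbb E[Z^{(L)}]$ to $U$. The entries of $Z^{(L)}$ are polynomials in $U$ and $X$. The *order* of the module is their largest degree in $X$, over all graphs.

A **deterministic layer** appends to each row $u_v$ of $U$ the vector

$$g\big(u_v,\ \{\!\{u_{v'}:v'\in\mathcal N(v)\}\!\},\ \{\!\{u_{v'}:v'\in V(G)\}\!\}\big),\tag{2}$$

where $g$ is an arbitrary function.

The node-level output is a column $y$ of $U$, and the graph-level output is $\mathbf 1^Ty$. No parameter depends on $G$. The order of a network is the largest order of its modules, or zero if it has none. A network is *local* if it uses neither the term $\mathbf 1\mathbf 1^T$ in (1) nor the last argument in (2). Two graphs are *$m$-equivalent* if every network of order at most $m$ gives them the same graph-level output.

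The identity $4ab=(a+b)^2-(a-b)^2$ lets (1) multiply two features, and with $b=1$ it carries a feature forward. A module can therefore evaluate any expression built from linear combinations, Hadamard products $\odot$, and multiplication by $S$ or $\mathbf 1\mathbf 1^T$. In particular, the model contains the normalizations $\mathbb E[(\cdot)\,(\mathbf 1^Tz)^j]$ and $(\cdot)\odot\mathbb E[z^j]$ of Kanatsoulis & Ribeiro (2024), as well as the ordinary layers that follow them.

## 3 RANDOM INPUT AND THE COST OF GLUING

We fix a nondegenerate input law with finite moments of all orders. The weights and biases absorb affine changes of the input, so we assume mean 0 and variance 1. Let $\kappa_p$ be the $p$-th cumulant, and put
$$\mathcal K=\{p\ge2:\kappa_p\neq0\}.$$
The law is *full* if $\mathcal K$ contains every $p\geq2$. An example is the centered Poisson law of parameter 1, for which $\kappa_p=1$ for all $p\ge2$.

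**Remark 3.1** Kanatsoulis & Ribeiro (2024) and Kanatsoulis et al. (2025) assume $\mathbb E[x]=0$ and $\mathbb E[x^p]=1$ for all $p\ge2$. No real random variable has these moments. Indeed, $\mathbb E[x^2]=\mathbb E[x^4]=1$ forces $x^2=1$, and then $\mathbb E[x^3]=\mathbb E[x]=0$. The superdiagonal tensors in their analysis are the *cumulant* tensors of centered Poisson input. Our proofs do not use their results. Peltonen et al. (2026) also express reservations about these guarantees, and we claim no priority for this remark.

A nonzero cumulant of order $p$ can glue $p$ vertices into one. It performs $p-1$ identifications and uses $p$ random factors. The cost of $t$ identifications at one vertex is therefore

$$c(t)=\min\Big\{\sum_ip_i:\ p_i\in\mathcal K,\ \sum_i(p_i-1)\ge t\Big\},\qquad c(0)=0.\tag{3}$$

The function $c$ is nondecreasing and subadditive.

For a graph $F$, let $\mu(F)$ be its cyclomatic number, the dimension of its cycle space. Let $\tau(F)$ be its feedback vertex number, the least number of vertices whose deletion leaves a forest. Call $\delta:V(F)\to\mathbb Z_{\ge0}$ *feasible* if
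$$\delta(A):=\sum_{v\in A}\delta(v)\ \ge\ \mu(F[A])\qquad\text{for all }A\subseteq V(F).$$
Define

$$w(F)=\min_{\delta\text{ feasible}}\ \sum_{v}c(\delta(v)),\qquad \beta(F)=\max_{B\text{ a block of }F}w(B).\tag{4}$$

A block is a maximal 2-connected subgraph, a bridge, or an isolated vertex. Neither $w$ nor $\beta$ increases on passing to a subgraph.

**Proposition 3.2** *Every law satisfies $\mu(F)+\tau(F)\le w(F)\le2\mu(F)$. The first inequality is an equality for full laws, and the second for the Gaussian law.*

## 4 COUNTING SUBSTRUCTURES AT THE LEAST ORDER

This section states the characterization and evaluates it for cycles and cliques. The proofs are in Appendices C to F.

### 4.1 GENERAL PATTERNS

Write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$.

**Theorem 4.1 (Exact moment order)** *Fix an input law and $m\geq0$. Two graphs $G,G'$ are $m$-equivalent if and only if $\hom(F,G)=\hom(F,G')$ for all $F$ with $\beta(F)\le m$.*

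*Moreover, let $f=\sum_{F\in\mathcal S}a_F\hom(F,\cdot)$, where $\mathcal S$ is a finite set of pairwise non-isomorphic graphs and all $a_F\ne0$. The following are equivalent.*

*(a) Every $F\in\mathcal S$ satisfies $\beta(F)\le m$.*

*(b) One network of order at most $m$ outputs $f(G)$ for every graph $G$.*

*(c) $f(G)=f(G')$ whenever $G$ and $G'$ are $m$-equivalent.*

A *quotient* of $H$ is obtained by partitioning $V(H)$ into independent sets, identifying the vertices of each set, and merging parallel edges.

**Theorem 4.2 (Subgraphs)** *The least order of a network that counts the copies of $H$ in every graph is*
$$\operatorname{ord}(H)=\max\{\beta(F):F\text{ is a quotient of }H\}.\tag{5}$$
*The same order is necessary and sufficient for counting, at each node, the copies that contain it. If $H$ is connected, the network can be local.*

For a full law, (5) is the largest value of $\mu(B)+\tau(B)$ over the blocks $B$ of the quotients of $H$. By Proposition 3.2, no law does better.

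### 4.2 CYCLES

**Theorem 4.3 (Cycles)** *For a full law and every $k\ge3$,*
$$\operatorname{ord}(C_k)=\begin{cases}k-1&\text{if }k=\binom q2\text{ for some odd }q\ge3,\\[2pt] k-2&\text{if }\binom q2<k\le\frac{q^2-1}2\text{ for some odd }q\ge3,\\[2pt] k-3&\text{otherwise.}\end{cases}$$

Table 1: Moment orders for counting $k$-cycles with i.i.d. input.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Used by Kanatsoulis & Ribeiro (2024) | 2 | 2 | 2 | 3 | 4 | – | – | – | – | – | – |
| Necessary and sufficient | 2 | 2 | 2 | 3 | 4 | 5 | 6 | 9 | 9 | 10 | 10 |

The orders used earlier for $k\le7$ are thus optimal. The jump at $k=10$ occurs because a closed walk of length 10 can cover $K_5$.

### 4.3 CLIQUES AND INDUCED SUBGRAPHS

**Theorem 4.4 (Cliques)** *For a full law, every pattern with $e\ge1$ edges has $\operatorname{ord}(H)\le e-1$. Cliques attain this bound: $\operatorname{ord}(K_k)=\binom k2-1$ for $k\ge3$. Counting the induced copies of any fixed graph on $k\ge3$ vertices also needs order exactly $\binom k2-1$.*

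## 5 COUNTING WITH A SINGLE RANDOM CHANNEL

The networks of Section 4 use up to $m$ channels per module. The original architecture has one scalar input per node. That is already enough for every connected pattern, with a single expectation at the end. The proofs for this section are in Appendix G.

**Theorem 5.1 (Scalar input)** *Let $H$ be connected with $e$ edges, and let the support of the law have at least $e+1$ points. One local module with one channel and order at most $e(e+1)$ counts the copies of $H$ at every node of every graph.*

For the cycles and cliques treated by Kanatsoulis & Ribeiro (2024), one channel also attains the least order.

**Theorem 5.2 (8-node cycles and 4-node cliques)** *Suppose that $\kappa_3\kappa_4\ne0$. Local networks with one channel per module count $C_3,\dots,C_8$ at orders $2,2,2,3,4,5$, and count $K_4$ at order $5$, at every node of every graph. No choice of law or number of channels lowers any of these orders.*

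The key step is an explicit identity. Let $h_F\in\mathbb R^N$ list the numbers of homomorphisms from $F$ that send its root to each node. Let $\Diamond_j$ be $K_4$ minus an edge, rooted at a vertex of degree $j$. Then

$$\mathbb E\big[Sx\odot S(x\odot Sx)\odot S(Sx\odot Sx)\big]=\kappa_3\big(2h_{K_4}+h_{C_4}+h_{\Diamond_3}+2h_{\Diamond_2}\big).\tag{6}$$

The last three terms are available at order three.

For large patterns, a single module needs many channels to keep its order linear in the pattern size.

**Proposition 5.3 (Channels)** *Suppose that each connected pattern with $n$ vertices and $3n-1$ edges is counted by a network consisting of one module, with $D$ channels and order at most $m$. Then $m\log(2D)=\Omega(n\log n)$. On the other hand, $m=D=6n$ suffices.*

## 6 THE ORDER HIERARCHY AND THE FWL TESTS

**Proposition 6.1 (Expressive power)** *For a full law, the following hold.*

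1. *For every $m\ge1$, some pair of $m$-equivalent graphs is separated both at order $m+1$ and by 2-FWL.*
2. *Graphs that 2-FWL does not separate are 4-equivalent.*
3. *For every $k\ge1$, order $\binom{k+2}2-1$ separates a pair that $k$-FWL does not. In particular, order five separates a pair that 2-FWL does not.*

The proof is in Appendix H.

## 7 CONCLUSION

We determined which substructures a GNN can count from moments of a given order. The answer depends on the input law only through its set of nonzero cumulants. For full laws it is governed by the cyclomatic number plus the feedback vertex number, and no pattern needs a graph-dependent input.

The results concern exact expectations, with polynomial operations on the random features. They do not bound the number of samples needed to estimate these expectations, and we report no experiments. For one module with one channel, the worst-case order for connected patterns with at most $e$ edges remains between $\Omega(e\log e)$ and $e(e+1)$.

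## A RELATED WORK

Using random factors to force indices to coincide is the idea behind the trace estimator of Hutchinson (1990). It also underlies the subgraph sketches of Kane et al. (2012) and the tensor network sketches of Heddes et al. (2026). Our upper bounds share this idea. What we add is the least degree at which message passing can carry it out. Splitting a graph into a tree is a *detachment* in the sense of Nash-Williams (1985), and Lemma C.2 adapts the standard matroid argument for detachments.

Zhang et al. (2024) measure GNNs by the homomorphism counts they determine, and Puny et al. (2023) by the graph polynomials they compute. The passage from homomorphisms to subgraphs, including the use of graph products, follows Lovász (2012), Curticapean et al. (2017) and Seppelt (2023). Neuen (2024) applies it to the FWL tests.

Our lower bound uses the graphs of Cai et al. (1992), with the parity analysis of Roberson (2022). Neuen & Seppelt (2026) show that this analysis respects the feedback vertex number and gluing at cut vertices, and they treat cactus graphs. We need the corresponding statement for the cost $w$, and prove it directly. Nerem et al. (2026) prove an incomparability with the FWL tests that parallels Proposition 6.1, with colors and trials as the resource.

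## B PRELIMINARIES

For a graph $F$ with root $r$ and weight vectors $u=(u_t)_{t\in V(F)}$ in $\mathbb R^N$, put
$$h_F(u)[v]=\sum_{\varphi:F\to G,\ \varphi(r)=v}\ \prod_{t\in V(F)}u_t[\varphi(t)],$$
where $\varphi$ ranges over homomorphisms. We omit $u$ when all weights are $\mathbf 1$. When vertices are identified, their weights multiply and parallel edges merge. If a loop appears, the count is zero.

For partitions, $\rho\preceq\pi$ means that $\rho$ refines $\pi$. The *kernel* of a map is the partition into its nonempty fibers. We use four standard facts.

**(F1)** (Leonov & Shiryaev, 1959.) For random variables with finite moments, $\mathbb E\prod_{a\in M}\xi_a=\sum_\rho\prod_{C\in\rho}\kappa(\xi_a:a\in C)$, where $\rho$ ranges over the partitions of $M$. A joint cumulant vanishes if its arguments split into two nonempty independent groups.

**(F2)** (Lovász, 2012.) The functions $\hom(F,\cdot)$ for pairwise non-isomorphic $F$ are linearly independent. The categorical product satisfies $\hom(F,G\times G')=\hom(F,G)\hom(F,G')$.

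**(F3)** (Lovász, 2012.) The number of injective homomorphisms is
$$\operatorname{inj}(H,G)=\sum_\pi(-1)^{|V(H)|-|\pi|}\prod_{C\in\pi}(|C|-1)!\ \hom(H/\pi,G),$$
where $\pi$ ranges over the partitions of $V(H)$. The same formula holds with the image of a root prescribed.

**(F4)** (Rado, 1942.) Subsets $A_1,\dots,A_n$ of a matroid have an independent system of distinct representatives if and only if $\bigcup_{i\in I}A_i$ has rank at least $|I|$ for every $I$.

## C MOMENTS OF MARKED FORESTS

### C.1 PROOF OF PROPOSITION 3.2

For $t\ge1$ we have $t+1\le c(t)\le2t$. Full laws attain the lower value. The Gaussian law has $\mathcal K=\{2\}$ and attains the upper value.

A feasible $\delta$ has total at least $\mu(F)$. Its zero set induces a forest, so its support has at least $\tau(F)$ vertices. Hence $w\ge\mu+\tau$ for every law, and $w\ge2\mu$ for the Gaussian law.

Conversely, take a minimum feedback vertex set $A_0$ and extend $F-A_0$ to a maximal spanning forest of $F$. Each of the $\mu(F)$ remaining edges has an endpoint in $A_0$. Charge it to one such endpoint, and let $\delta$ count the charges. Any set $A$ spans at least $\mu(F[A])$ of these edges, so $\delta$ is feasible. Its cost is at most $2\mu$, and at most $\mu+\tau$ for a full law. ∎

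### C.2 THE OUTPUT OF A MODULE

A *marked forest* is a forest $T$ with one root $r$ and a finite set $M$ of marks. Each mark sits on a vertex, and a vertex may carry several marks. For a channel assignment $\gamma:M\to[D]$, define
$$P_{T,\gamma}(u)[v]=\sum_{\varphi:T\to G,\ \varphi(r)=v}\ \prod_{t\in V(T)}u_t[\varphi(t)]\prod_{a\in M}X[\varphi(a),\gamma(a)].$$
Here $\varphi(a)$ is the image of the vertex that carries $a$.

For a partition $\rho$ of $M$, form $T/\rho$ by identifying vertices that carry marks of the same class. Put $\kappa_\rho=\prod_{C\in\rho}\kappa_{|C|}$. Since $\kappa_1=0$, we have $\kappa_\rho\ne0$ exactly when all class sizes lie in $\mathcal K$.

**Lemma C.1** *Let the weights be Hadamard products of columns of $U$.*

*(i) A module of order at most $|M|$ computes $\mathbb E[P_{T,\gamma}(u)]$. It is local if $T$ is a tree.*

*(ii) In a module of order at most $m$, each column of $Z^{(L)}$ is a linear combination of vectors $P_{T,\gamma}(u)$ with at most $m$ marks. The combination does not depend on $G$.*

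*(iii) We have*
$$\mathbb E[P_{T,\gamma}(u)]=\sum_{\rho\preceq\ker\gamma}\kappa_\rho\,h_{T/\rho}(u).\tag{7}$$

*Proof.* (i) Work from the leaves to the root. The vector of a vertex is the Hadamard product of its weight, the channels of its marks, and $S$ times the vector of each child. A component without the root is evaluated in the same way and then summed by $\mathbf 1\mathbf 1^T$.

(ii) The columns of $[U,X]$ come from one-vertex forests. A Hadamard product glues two forests at their roots. Multiplication by $S$ adds a new root adjacent to the old one, and multiplication by $\mathbf 1\mathbf 1^T$ adds a new isolated root. Induction on the layers gives an expansion into marked forests. A term with $j$ marks is homogeneous of degree $j$ in $X$. The terms with more than $m$ marks therefore sum to zero and can be dropped.

(iii) Apply (F1) for each $\varphi$. The cumulant of a class $C$ is $\kappa_{|C|}$ if its marks share both channel and image, and is zero otherwise. The homomorphisms that are constant on each class of $\rho$ are exactly those that factor through $T/\rho$. ∎

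### C.3 THE CHEAPEST GLUING

**Lemma C.2** *(i) If $\kappa_\rho\ne0$ and $F=T/\rho$ has no loop, then $w(F)\le|M|$.*

*(ii) Every connected rooted graph $F$ equals $T/\pi$ for a marked tree $T$ with $w(F)$ marks and a partition $\pi$ with $\kappa_\pi\ne0$.*

*Proof.* (i) Let $\delta(v)+1$ be the number of vertices of $T$ that become $v$. A class of size $p$ performs at most $p-1$ identifications. These vertices therefore carry at least $c(\delta(v))$ marks in total.

It remains to check that $\delta$ is feasible. Suppose that $F[A]$ is connected. The preimage of $A$ is a forest with $|A|+\delta(A)$ vertices and at least $|E(F[A])|$ edges. Thus $\delta(A)\ge|E(F[A])|-|A|+1=\mu(F[A])$. For general $A$, sum over the components of $F[A]$.

(ii) Take an optimal $\delta$ and make $\delta(v)+1$ copies of each vertex $v$. For an edge $e=vv'$, let $A_e$ consist of all pairs formed by a copy of $v$ and a copy of $v'$. We work in the graphic matroid of the complete graph on the copies.

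Let $I\subseteq E(F)$, and let $V_1,V_2,\dots$ be the vertex sets of the components formed by the edges of $I$. The union of the sets $A_e$ with $e\in I$ connects all copies of the vertices in each $V_i$. Its rank is
$$\sum_i\big(|V_i|+\delta(V_i)-1\big)\ge\sum_i|E(F[V_i])|\ge|I|.$$
By (F4), there is a forest $T$ on the copies with exactly one edge above each edge of $F$.

If $T$ is disconnected, then some vertex has copies in two components, because $F$ is connected. Merge these two copies. Repeating this step produces a tree with at most $\delta(v)+1$ copies of each $v$. Root it at a copy of the root of $F$.

For each $v$, choose $p_1,p_2,\ldots\in\mathcal K$ that attain $c(\delta(v))$, and create classes of marks with these sizes. Put one mark of each class on the first copy of $v$. Distribute the other $\sum_i(p_i-1)\ge\delta(v)$ marks among the copies of $v$ so that every other copy receives one. The resulting partition $\pi$ identifies exactly the copies of each vertex. ∎

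## D THE UPPER BOUND

**Lemma D.1** *Let $F$ be connected and rooted, and let the weights be available features. One local module, with at most $w(F)$ channels and order at most $w(F)$, computes $h_F(u)$.*

*Proof.* Take $T$ and $\pi$ from Lemma C.2(ii). Put each weight on one copy of its vertex, and $\mathbf 1$ on the other copies. For $\eta\preceq\pi$, let $\gamma_\eta$ give each class of $\eta$ its own channel. By (7),
$$Y_\eta:=\mathbb E[P_{T,\gamma_\eta}(u)]=\sum_{\rho\preceq\eta}\kappa_\rho h_{T/\rho}(u).$$
Möbius inversion in the partition lattice gives
$$h_F(u)=\kappa_\pi^{-1}\sum_{\eta\preceq\pi}\operatorname{Möb}(\eta,\pi)\,Y_\eta.$$
By Lemma C.1(i), one module evaluates all these terms in parallel. ∎

**Proposition D.2** *Let $F$ be rooted, and let the weights be available features. Steps of order at most $\beta(F)$ compute $h_F(u)$. They are local if $F$ is connected.*

*Proof.* First let $F$ be connected, and induct on its number of edges. A single vertex is immediate. Otherwise choose a block $B$ that contains the root. Deleting the edges of $B$ leaves one component $F_t$ for each $t\in V(B)$. Root $F_t$ at $t$. Then
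$$h_F(u)=h_B(u'),\qquad u'_t=h_{F_t}(u).\tag{8}$$
The vectors $u'_t$ are available by induction, and Lemma D.1 evaluates $h_B(u')$. For disconnected $F$, multiply the vector of the root component by the global sums of the vectors of the other components. ∎

## E THE LOWER BOUND: PROOF OF THEOREMS 4.1 AND 4.2

Let $\mathcal F_m=\{F:\beta(F)\le m\}$. Write $G\equiv_mG'$ if $\hom(F,G)=\hom(F,G')$ for all $F\in\mathcal F_m$.

### E.1 WHAT A NETWORK CAN DISTINGUISH

**Proposition E.1** *If $G\equiv_mG'$, then $G$ and $G'$ are $m$-equivalent.*

*Proof.* Regard each feature as a function on the finite set $\Omega=V(G)\sqcup V(G')$, computed separately in the two graphs. Let $\mathcal A$ be the span of the functions $h_F$ with $F\in\mathcal F_m$ rooted.

The class $\mathcal F_m$ is closed under gluing two graphs at one vertex, and under adding a pendant or isolated vertex. Hence $\mathcal A$ is an algebra that contains $\mathbf 1$ and is closed under $S$ and $\mathbf 1\mathbf 1^T$, applied within each graph. Since $\Omega$ is finite, polynomial interpolation shows that any function of finitely many members of $\mathcal A$ lies in $\mathcal A$.

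We show by induction that every feature of a network of order at most $m$ lies in $\mathcal A$.

*Deterministic layer.* For each value taken on $\Omega$ by a row of $U$, its indicator $\iota$ lies in $\mathcal A$. So do $S\iota$ and $\mathbf 1\mathbf 1^T\iota$. These finitely many functions determine all arguments in (2).

*Moment module.* By Lemmas C.1 and C.2(i), each output is a linear combination of functions $h_F(u)$ with $\beta(F)\le w(F)\le m$ and all weights in $\mathcal A$. Expand each weight as a combination of functions $h_{F'}$ with $F'\in\mathcal F_m$. Using $h_{F'}$ as the weight of $t$ amounts to gluing $F'$ to $F$ at $t$. The resulting graphs lie in $\mathcal F_m$.

The output thus lies in $\mathcal A$. Every member of $\mathcal A$ has the same sum over $V(G)$ as over $V(G')$. ∎

### E.2 A PAIR OF INDISTINGUISHABLE GRAPHS

Fix a 2-connected graph $B$ and a vertex $b_0$. Let $E(b)$ be the set of edges at $b$. For $\varepsilon\in\mathbb F_2$, define $B_\varepsilon$ to have the vertices
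$$(b,s),\qquad b\in V(B),\quad s\in\mathbb F_2^{E(b)},\quad\sum_{e\in E(b)}s_e=\varepsilon\,[b=b_0].$$
Two vertices $(b,s)$ and $(b',s')$ are adjacent if $e=bb'$ is an edge and $s_e=s'_e$.

Every homomorphism $F\to B_\varepsilon$ projects to a homomorphism $\varphi:F\to B$. The lifts of a given $\varphi$ are the solutions over $\mathbb F_2$ of

$$\sum_{e\in E(\varphi(t))}s^t_e=\varepsilon\,[\varphi(t)=b_0]\quad(t\in V(F)),\qquad s^t_{\varphi(tt')}+s^{t'}_{\varphi(tt')}=0\quad(tt'\in E(F)).\tag{9}$$

For $\varepsilon=0$ the system is homogeneous. For $\varepsilon=1$ it has either the same number of solutions or none. For the identity map of $B$ it has none, since the equations sum to $0=1$. Therefore

$$\hom(F,B_0)\ge\hom(F,B_1)\ \text{ for all }F,\qquad\hom(B,B_0)>\hom(B,B_1).\tag{10}$$

**Lemma E.2** *If $\varphi:F\to B$ has no lift to $B_1$, then $w(F)\ge w(B)$.*

*Proof.* Some set of equations in (9) sums to $0=1$. Let it be indexed by $O\subseteq V(F)$ and $R\subseteq E(F)$. The right-hand sides show that $|O\cap\varphi^{-1}(b_0)|$ is odd. The cancellation of $s^t_e$ shows that, for $e\in E(\varphi(t))$,
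$$\#\{\text{edges of }R\text{ at }t\text{ that map to }e\}\equiv[t\in O]\pmod2.\tag{11}$$
Sum (11) over the fiber of an endpoint $b$ of $e$. The number of edges of $R$ above $e$ then has the parity of $|O\cap\varphi^{-1}(b)|$. Since $B$ is connected, this number is odd for every $e$.

Let $A\subseteq V(B)$, and let $Z$ belong to the cycle space of $B[A]$. Let $Z^*$ consist of the edges of $R$ that map into $Z$. By (11), the degree of $t$ in $Z^*$ is congruent to $[t\in O]\deg_Z\varphi(t)$, which is even. So $Z^*$ belongs to the cycle space of $F[\varphi^{-1}(A)]$. The map $Z\mapsto Z^*$ is linear. It is injective because every edge of $B$ has an edge of $R$ above it. Thus
$$\mu(F[\varphi^{-1}(A)])\ge\mu(B[A]).$$

If $\delta$ is feasible for $F$, it follows that $\delta'(b)=\delta(\varphi^{-1}(b))$ is feasible for $B$. Since $c$ is subadditive, $\delta'$ costs no more than $\delta$. ∎

**Lemma E.3** *If $w(B)>m$, then $B_0\equiv_mB_1$.*

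*Proof.* Let $F\in\mathcal F_m$ and $\varphi:F\to B$. It suffices to lift $\varphi$ to $B_1$. By Lemma E.2, its restriction to each block of $F$ has a lift.

For any cycle of $B$, flipping all coordinates $s_e$ with $e$ on that cycle is an automorphism of $B_1$ that preserves every fiber. Any two edges at $b$ lie on a common cycle, because $B$ is 2-connected. These automorphisms therefore generate a group that is transitive on each fiber.

Order the blocks of $F$ so that each meets the union of its predecessors in at most one vertex. Compose the lift of each block with an automorphism that makes it agree with the earlier lifts at that vertex. Together these maps lift $\varphi$. ∎

**Proposition E.4** *If $\beta(F^*)>m$, there are graphs $G_0\equiv_mG_1$ with $\hom(F^*,G_0)\ne\hom(F^*,G_1)$.*

*Proof.* Choose a block $B$ of $F^*$ with $w(B)>m$. It is 2-connected, since its cost is positive. Let $n=|V(F^*)|$, and form $G_\varepsilon$ by joining every vertex of $B_\varepsilon$ to every vertex of a new $K_n$. For every $F$,
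$$\hom(F,G_\varepsilon)=\sum_{A\subseteq V(F)}\hom(F[A],B_\varepsilon)\,\hom(F-A,K_n).$$
The class $\mathcal F_m$ is closed under subgraphs, so Lemma E.3 gives $G_0\equiv_mG_1$. For $F=F^*$, (10) shows that each term for $\varepsilon=0$ is at least the term for $\varepsilon=1$. The inequality is strict for $A=V(B)$. ∎

### E.3 PROOF OF THEOREM 4.1

Propositions D.2 and E.1 show that $m$-equivalence coincides with $\equiv_m$. Proposition D.2 gives (a)⇒(b), and (b)⇒(c) holds by definition.

Suppose that (a) fails for $F^*\in\mathcal S$, and take $G_0,G_1$ from Proposition E.4. By (F2), $G_0\times J\equiv_mG_1\times J$ for every graph $J$, and
$$f(G_0\times J)-f(G_1\times J)=\sum_{F\in\mathcal S}a_F\big(\hom(F,G_0)-\hom(F,G_1)\big)\hom(F,J).$$
The coefficient of $\hom(F^*,J)$ is nonzero. By linear independence, the sum is nonzero for some $J$. Hence (c) fails. ∎

### E.4 PROOF OF THEOREM 4.2

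The number of copies of $H$ is $\operatorname{inj}(H,G)/|\operatorname{Aut}H|$. In (F3), partitions with isomorphic quotients have the same sign. Every quotient therefore has a nonzero coefficient, and Theorem 4.1 gives (5).

To count the copies through a node $v$, sum over $r\in V(H)$ the number of injective homomorphisms with $r\mapsto v$, and divide by $|\operatorname{Aut}H|$. By the rooted form of (F3) and Proposition D.2, order $\operatorname{ord}(H)$ suffices. It is necessary because the node counts sum to $|V(H)|$ times the graph count. Quotients of a connected graph are connected, which gives locality. ∎

## F COUNTING CYCLES AND CLIQUES

In this appendix the law is full. Let $e(B)$ be the number of edges of $B$, and let $a(B)$ be the largest number of vertices that induce a forest. For connected $B$,
$$w(B)=\mu(B)+\tau(B)=e(B)+1-a(B).\tag{12}$$

We use three observations about a graph $B$ with complement $R$.

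**(O1)** If $B$ is connected and has an edge, then $a(B)\ge2$. Equality holds exactly when $B$ is complete.

**(O2)** If $B$ has at least four vertices, then $a(B)\le3$ exactly when $R$ is a disjoint union of stars, with isolated vertices allowed. Indeed, four vertices induce a forest in $B$ exactly when $R$ contains a triangle or a three-edge path on them.

**(O3)** If $B$ has $p\ge3$ vertices and is not 2-connected, then $R$ contains $K_{s,t}$ with $s,t\geq1$ and $s+t=p-1$. Either $R$ has a vertex of degree at least $p-2$, or $s,t\ge2$ and $e(R)\ge2(p-3)$.

The quotients of $C_k$ are the connected graphs that have a closed walk of length $k$ through all their edges.

### F.1 PROOF OF THEOREM 4.3: UPPER BOUND

Let $B$ be a 2-connected block of a quotient $F$ of $C_k$. If $e(B)\le k-2$, then $w(B)\le k-3$ by (12).

Otherwise $B=F$. Indeed, an edge outside $B$ is either a bridge, which the walk uses at least twice, or lies in another block with at least three edges. Two cases remain.

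*Case $e(B)=k-1$.* Exactly one edge is used twice, so $B$ has exactly two vertices of odd degree. It has at least three vertices and hence is not complete. Thus $a(B)\ge3$ and $w(B)\le k-3$.

*Case $e(B)=k$.* All degrees are even.

- If $a(B)\ge4$, then $w(B)\le k-3$.
- If $a(B)=2$, then $B=K_q$ with $q$ odd. Thus $k=\binom q2$ and $w(B)=k-1$.
- If $a(B)=3$, then $w(B)=k-2$, and $R$ is a union of stars with at least one edge. A leaf of $R$ has even degree in $B$, so $B$ has $q+1$ vertices with $q$ odd. All degrees in $R$ are then odd, and the number $s$ of stars is at most $(q+1)/2$. Also $s\ge2$, since $B$ is connected. Hence
$$k=\binom{q+1}2-(q+1-s)=\binom q2+s-1,\qquad\text{so}\qquad\binom q2<k\le\frac{q^2-1}2.$$

The ranges of $k$ for different odd $q$ are disjoint. This proves the upper bound.

### F.2 PROOF OF THEOREM 4.3: LOWER BOUND

In each case we give a 2-connected graph $B$ of the required cost. After doubling the indicated edges, it has $k$ edges and only even degrees. An Euler circuit then shows that it is a quotient of $C_k$.

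For $k=\binom q2$ with $q$ odd, take $K_q$.

For $k=\binom q2+t$ with $q$ odd and $1\le t\le(q-1)/2$, delete a matching of size $t$ from $K_q$ and join a new vertex to its $2t$ endpoints. For $q=3$ this gives $C_4$. For $q\ge5$ the result is 2-connected, because $K_q$ minus a matching is. The complement is a union of stars, so the cost is at least $k-2$.

For $k=5,6,7,8$, take respectively:

- $C_5$;
- $K_{1,1,2}$, with the edge between its two vertices of degree three doubled;
- $K_{1,1,3}$;
- $K_4$, with a perfect matching doubled.

Their costs are $2,3,4,5$.

For each remaining $k\ge9$, let $n$ be the least odd integer with $\binom n2>k$, and put $j=\binom n2-k$. Since $k\ge((n-2)^2+1)/2$, we have $1\le j\le(3n-5)/2$. Either $(n,j)=(5,1)$ or $n\ge7$. We describe the complement $R$.

*Case $j=1$.* On $n$ vertices, let $R$ be a two-edge path together with isolated vertices. By (O3), $B$ is 2-connected. The ends of the path are the only odd vertices of $B$, and we double the edge between them. Here $e(B)=k-1$ and $a(B)\le3$.

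*Case $j=2$.* Form $R$ from $K_{2,3}$ by attaching $1$, $1$ and $n-6$ leaves to its three vertices of degree two. It has $n+1$ vertices, $n+2$ edges, and only odd degrees. So $B$ has $k$ edges and only even degrees. The maximum degree of $R$ is $n-4$, and $n+2<2(n-2)$. By (O3), $B$ is 2-connected. Every forest on five vertices has three independent vertices, while $R$ has no triangle. Thus $a(B)\le4$.

*Case $j\ge3$.* Use $n$ vertices. If $j\le n$, let $R$ be a $j$-cycle together with isolated vertices. Otherwise let $R$ consist of $j-n+1\le(n-3)/2$ cycles that share one vertex, are otherwise disjoint, and cover all vertices. In both cases $R$ has $j$ edges and only even degrees. Its maximum degree is at most $n-3$, and it contains no $K_{2,3}$. By (O3), $B$ is 2-connected.

Five vertices that induce a forest in $B$ would span at least six edges of $R$. They would then induce two triangles with a common vertex in $R$. The complement of that graph contains a 4-cycle, which is a contradiction. Thus $a(B)\le4$.

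In all three cases (12) gives $w(B)\ge k-3$. ∎

### F.3 PROOF OF THEOREM 4.4

A block of a quotient of $H$ has at most $e$ edges, so (12) and (O1) bound its cost by $e-1$. The only quotient of $K_k$ is $K_k$, whose cost is $\binom k2-1$.

By inclusion-exclusion, the number of induced copies of a $k$-vertex graph $H$ is
$$\frac1{|\operatorname{Aut}H|}\sum_{H'\supseteq H}(-1)^{e(H')-e(H)}\operatorname{inj}(H',G),$$
where $H'$ ranges over the supergraphs on the same vertex set. Expand this by (F3). Every graph that occurs is a subgraph of $K_k$, and $K_k$ itself occurs exactly once. Theorem 4.1 completes the proof. ∎

## G COUNTING WITH ONE CHANNEL

### G.1 PROOF OF THEOREM 5.1

Root $H$ and choose a spanning tree. Replace each remaining edge $vv'$ by an edge from $v$ to a new copy of $v'$. This gives a tree $T$ with $e+1$ vertices. Let $\pi$ partition $V(T)$ into the copies of each vertex. Injective homomorphisms from $H$ correspond to homomorphisms from $T$ with kernel exactly $\pi$.

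For a partition $\rho$ of $V(T)$, define
$$Q_\rho=\prod_{\{t,t'\}\text{ separated by }\rho}(\xi_t-\xi_{t'})^2.$$
Its degree is at most $e(e+1)$. For a partition $\eta$, let $\mathbb E_\eta$ denote expectation when each class of $\eta$ receives one independent draw, shared by all its variables.

If $\eta\not\preceq\rho$, then one factor vanishes and $\mathbb E_\eta[Q_\rho]=0$. If $\eta\preceq\rho$, then $\mathbb E_\eta[Q_\rho]>0$, since at most $e+1$ independent draws are distinct with positive probability. The matrix $(\mathbb E_\eta[Q_\rho])$ is thus triangular with positive diagonal. Some linear combination $Q$ of the $Q_\rho$ satisfies $\mathbb E_\eta[Q]=[\eta=\pi]$ for every $\eta$.

It follows that
$$\mathbb E\sum_{\varphi:T\to G,\ \varphi(r)=v}Q\big((x_{\varphi(t)})_{t\in V(T)}\big)$$
is the number of injective homomorphisms from $H$ that send the root to $v$. Each monomial of $Q$ gives a marked tree with one channel, so Lemma C.1(i) applies. Sum over the choices of root and divide by $|\operatorname{Aut}H|$. ∎

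### G.2 PROOF OF THEOREM 5.2

Optimality follows from Proposition 3.2 and Theorems 4.2 to 4.4. For the construction, by (F3) and the recursion (8), it suffices to compute $h_B(u)$ for each block $B$ of each quotient. Bridges need no random input.

**Step 1: blocks with $\mu+\tau\le4$.** A 2-connected graph with $\mu\le2$ is a cycle or a theta graph, and has $\tau=1$. Hence every block in this step has $\tau=1$. Take $\delta$ equal to $\mu$ at a feedback vertex and zero elsewhere. The construction in Lemma C.2(ii) writes $B=T/\pi$, where $\pi$ is a single class of $\mu+1$ marks.

Use one channel in (7). With two or three marks, every other partition has a singleton. The expectation is then $\kappa_{\mu+1}h_B(u)$. Together with (8), this computes the weighted count of every connected graph with $\mu\le2$ at order at most three.

With four marks, the expectation is $\kappa_4h_B(u)$ plus three terms from pairings. A pairing performs at most two identifications in a tree, so its quotient has a loop or has $\mu\le2$. These terms are already available and can be subtracted.

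By Theorem 4.3, this step handles $C_3,\dots,C_7$ at the stated orders.

**Step 2: the block $K_4$.** The left side of (6) comes from a tree with root $r$ and three children:

- a marked leaf $p$;
- a marked vertex $s$, which has a marked leaf $s'$;
- an unmarked vertex $d$, which has two marked leaves $q,q'$.

A contributing partition has no singleton and separates the adjacent vertices $s,s'$. It therefore consists of a pair and a triple, and has coefficient $\kappa_2\kappa_3=\kappa_3$. The six possibilities are as follows.

| Pair | Quotient |
|---|---|
| $\{s,q\}$ or $\{s,q'\}$ | $K_4$ |
| $\{s,p\}$ | $C_4$ |
| $\{s',p\}$ | $\Diamond_3$ |
| $\{s',q\}$ or $\{s',q'\}$ | $\Diamond_2$ |

This proves (6). If weights are placed on $r,s,s',d$, the first row gives $2h_{K_4}(u)$ and the other rows give weighted counts from Step 1. Thus $h_{K_4}(u)$ is available at order five.

**Step 3: the quotients of $C_8$.** We show that $K_4$ is the only block $B$ of such a quotient with $\mu+\tau\ge5$. Since $\tau\le\mu$, such a block has $\mu\ge3$. If $e(B)\le6$, then (12) forces $e(B)=6$ and $a(B)=2$, so $B=K_4$. Otherwise $B$ is the whole quotient, as in Appendix F.1.

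Suppose that $e(B)=7$. Then $B$ has five vertices and $a(B)\le3$. By (O2), its complement is $K_{1,3}\sqcup K_1$ or $K_{1,2}\sqcup K_2$. In both cases $B$ has four odd vertices, whereas the walk forces exactly two.

Suppose that $e(B)=8$. Then all degrees are even, and there are five or six vertices. With five vertices, the complement would have two edges and only even degrees, which is impossible. With six, the degrees are $4,4,2,2,2,2$. By 2-connectivity, $B$ consists of four paths between its two vertices of degree four. Then $\mu+\tau=4$, a contradiction. ∎

### G.3 PROOF OF PROPOSITION 5.3

Every quotient $F$ of such a pattern is connected and has $w(F)\le2\mu(F)\le6n$. Lemma D.1 and (F3) give the upper bound.

For the lower bound, Lemma C.1 places the outputs of one-module networks in the span of the functions $\mathbf 1^T\mathbb E[P_{T,\gamma}]$ with at most $m$ marks. Expand these functions in the basis of (F2), and project onto the graphs with at most $n$ vertices. By (7), forests with more than $n+m$ vertices project to zero.

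There are at most $4^t$ ordered forests on $t$ vertices. There are at most $2^{t+j}D^j$ ways to place $j$ marks on one of them and assign channels. The projected span thus has dimension at most $C^{n+m}D^m$ for an absolute constant $C$.

The counting functions of the patterns are fixed by the projection. They are linearly independent, as evaluation on the patterns themselves shows. Adding $2n$ edges to a fixed Hamiltonian path gives, for large $n$, at least
$$\frac1{n!}\binom{\binom{n-1}2}{2n}\ge\frac{(n/8)^{2n}}{n^n}=(n/64)^n$$
non-isomorphic patterns. Hence $C^{n+m}D^m\ge(n/64)^n$, and taking logarithms proves the claim. ∎

## H PROOF OF PROPOSITION 6.1

Two graphs are $k$-FWL equivalent exactly when their homomorphism counts agree for all graphs of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018). If $F$ has treewidth greater than $k$, then some $k$-FWL equivalent pair has different values of $\hom(F,\cdot)$ (Neuen, 2024).

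1. The graph $K_{2,m+1}$ is 2-connected, has treewidth two, and has $\mu+\tau=m+1$. Apply Theorem 4.1 to $\hom(K_{2,m+1},\cdot)$.
2. A graph of treewidth at least three contains a subdivision of $K_4$. The block that contains it has $\mu\ge3$ and $\tau\ge2$. Every graph in $\mathcal F_4$ therefore has treewidth at most two.
3. The clique $K_{k+2}$ has treewidth $k+1$, and $\beta(K_{k+2})=\binom{k+2}2-1$. ∎
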